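# Optimal Regret up to Constants in Sequential Experimental Design for Smooth Estimate-then-Optimize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimate-then-optimize fits the parameters of a model and then acts as if the fit were exact. The experiments that best support this decision depend on the unknown parameters, so the best design is sequential and is defined by a dynamic program. We determine the value of this program up to dimension-free constants and an explicit remainder. We assume that regret is comparable to squared distance from the optimal decision, and that this decision is $k+1$ times continuously differentiable in the parameters. We also assume two-sided curvature bounds on the log-prior and log-likelihoods, as in Gaussian linear models, and a bounded signal-to-noise ratio. The optimal Bayes regret is then a sum of $k$ static design criteria, one for each derivative of the optimal decision. The remainder vanishes for polynomials of degree at most $k$. It is also negligible in infinite-dimensional Gaussian models, provided the parameter can be learned at a polynomial rate and $k$ is large enough. The bound is attained by solving $k+1$ convex design problems and then optimizing at a posterior draw. We give a prior-free version for linear experiments and an extension to logistic ones. Finally, with $N$ candidate experiments, a pilot followed by the first-order design of Tan and Frazier is optimal up to the same remainder and a factor of order $(\log N)^{k-1}$.

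## 1 Introduction

A decision maker must choose $x$ to minimize a cost $f(x,\theta)$, and may first run $n$ experiments to learn about $\theta$. For instance, she may choose:

- whose contacts to trace before allocating tests in an epidemic;
- which prices to try before fixing one;
- where to measure a physical field before choosing an operating point.

Tan and Frazier (2022) asked how to choose these experiments when the decision is made by estimate-then-optimize. They bounded the regret from above and proposed minimizing the leading term $\operatorname{Tr}(DSD^\top)$. Here $S$ is the covariance of the estimate and $D=\partial^2f/\partial x\,\partial\theta$. Since $D$ depends on $\theta$, they averaged this criterion over a prior.

An upper bound does not say how small the regret can be made, or what is lost by not knowing $\theta$ when designing the experiment. Existing lower bounds answer these questions for fixed dimension and large $n$. They do not cover the two situations Tan and Frazier left for future work, in which some parameters are not worth measuring or $\theta$ is infinite-dimensional.

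Our main result answers both questions for each individual problem. Let $g(\theta)$ be the optimal decision and $S_n(\xi)$ the covariance associated with a design $\xi$. Under the quadratic growth, smoothness and curvature assumptions of Section 3, the least Bayes regret over all sequential experiments and all decision rules is, up to constants and an explicit remainder,

$$\sum_{j=1}^k\mathbb E_\theta\min_\xi\|\nabla^jg(\theta)\|^2_{S_n(\xi)}.$$

The first term is, up to conditioning, Tan and Frazier's criterion with $\theta$ known. The other terms can change the rate of convergence. Every minimum lies inside the expectation, so not knowing $\theta$ costs only a constant factor beyond the remainder. This factor does not depend on $n$, the dimensions, or the number of candidate experiments.

We also use this result to evaluate Tan and Frazier's own design. With $N$ candidate experiments and one pilot batch, it loses at most a factor of order $(\log N)^{k-1}$, again up to the remainder. Both of these procedures take a posterior draw as the estimate. The posterior mean can have a worse rate under every design.

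Section 2 discusses earlier work and Section 3 states the main theorem. Section 4 gives the prior-free and logistic versions, and Section 5 analyzes the first-order design. Section 6 contains three examples and Section 7 concludes. Proofs are in the appendix.

## 2 Related Work

Designs that would be optimal if $\theta$ were known go back to Elfving (1952) and Chernoff (1953); see Pukelsheim (2006). Chaudhuri et al. (2015) learn such a design in two stages for maximum likelihood estimation. Wagenmaker et al. (2021) prove matching instance-specific bounds for smooth decision problems in linear dynamical systems, including linear regression. Higbee (2026) obtains asymptotically optimal two-wave designs for constrained policy choice. These are the closest results. They are first-order, and they apply in the limit or once $n$ exceeds a problem-dependent threshold. In that regime they need only local assumptions and can give sharper constants than ours. We identify the regret before that threshold as well, and in infinite-dimensional problems where it is never reached.

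Sequential Bayesian designs are often computed by training a policy, without an approximation guarantee (Foster et al., 2021; Shen and Chen, 2026). Guarantees for greedy policies typically require adaptive submodularity or a quantitative relaxation of it (Golovin and Krause, 2011; Fujii and Sakaue, 2019). Blanc et al. (2020) avoid this for Boolean functions by querying influential coordinates, at the price of a larger budget. Our procedure uses the same budget as the optimal policy.

Higher derivatives are central to the estimation of smooth functionals; see Koltchinskii and Li (2023) and the references there. That work concerns a fixed experiment, with lower bounds over classes of functionals. We borrow its sample-split Taylor estimators in Section 4.

Two other borrowed ideas shape our procedure. Removing the highest-degree terms first is the Nisan–Smolensky argument for decision trees (Buhrman and de Wolf, 2002). Treating a posterior draw as the truth is Thompson sampling, and we use the distributional identity emphasized by Russo and Van Roy (2014). Our lower bound is in the spirit of the van Trees inequality (Gill and Levit, 1995). It uses an interpolation inequality related to the dimension-free Markov–Bernstein inequalities of Eskenazis and Ivanisvili (2018) and Kosov (2026).

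## 3 General Characterization of the Optimal Regret

Let $\theta\in\mathbb R^d$ have prior density $\pi$, and let $x$ range over a Euclidean space. Write

$$g(\theta)=\arg\min_xf(x,\theta),\qquad \operatorname{reg}(x,\theta)=f(x,\theta)-f(g(\theta),\theta).$$

The candidate experiments form a compact metric space $\mathcal A$. Experiment $a$ can be repeated, and each run returns a fresh observation with density $p_a(y\mid\theta)$. A *policy* chooses $n$ experiments sequentially, possibly at random, and then outputs any decision $\hat x$. Let $R_n^*$ be the infimum of $\mathbb E\operatorname{reg}(\hat x,\theta)$ over policies. Fix an integer $k\ge1$.

**Assumption 3.1 (Quadratic Growth).** There are $0<\rho\le\beta$ such that, for all $x$ and $\theta$,
$$\tfrac\rho2\|x-g(\theta)\|^2\le\operatorname{reg}(x,\theta)\le\tfrac\beta2\|x-g(\theta)\|^2.$$

**Assumption 3.2 (Smoothness).** The map $g$ is $C^{k+1}$, and its derivatives up to order $k+1$ grow at most polynomially.

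By the implicit function theorem, both assumptions hold if $\rho I\preceq\partial_x^2f\preceq\beta I$ and $\partial_xf$ has bounded continuous derivatives of orders $1,\dots,k+1$.

**Assumption 3.3 (Curvature).** The log-prior and log-likelihoods are $C^2$ in $\theta$. There are $\Lambda\succ0$, matrices $J_a\succeq0$ continuous in $a$, and constants $\kappa\ge1$ and $\sigma\ge0$ such that, for all $\theta,a,y$,
$$\Lambda/\kappa\preceq-\nabla^2\log\pi(\theta)\preceq\Lambda,\qquad J_a/\kappa\preceq-\nabla_\theta^2\log p_a(y\mid\theta)\preceq J_a,\qquad J_a\preceq\sigma\Lambda.$$

For a Gaussian prior with precision $\Lambda$ and observations $y\sim N(A_a\theta,I)$, we have $J_a=A_a^\top A_a$ and $\kappa=1$. The constant $\sigma$ bounds the signal-to-noise ratio of one experiment.

A *design* is a probability measure $\xi$ on $\mathcal A$. Put
$$J(\xi)=\int J_a\,d\xi(a),\qquad S_n(\xi)=(\Lambda+nJ(\xi))^{-1}.$$
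For a $j$-linear map $T$, let $\|T\|_S$ be the Hilbert–Schmidt norm of $(v_1,\dots,v_j)\mapsto T[S^{1/2}v_1,\dots,S^{1/2}v_j]$. When $j=1$, this gives $\|T\|_S^2=\operatorname{Tr}(TST^\top)$. With expectations under the prior, define

$$\phi_j(n)=\mathbb E\min_\xi\|\nabla^jg(\theta)\|_{S_n(\xi)}^2,\qquad \Phi_n=\sum_{j=1}^k\phi_j(n),\qquad \varepsilon_n=\min_\xi\mathbb E\|\nabla^{k+1}g(\theta)\|^2_{S_n(\xi)}.$$

Each minimization is convex in $\xi$ (Appendix A.1).

**Procedure 1.** Let $m=\lfloor n/((k+1)(k+2))\rfloor$.

1. *Pilot.* Let $\xi_{k+1}$ attain $\varepsilon_n$. Run $(k+1)m$ experiments drawn independently from $\xi_{k+1}$.
2. *Refine.* For $j=k,k-1,\dots,1$, draw $\theta_j$ from the current posterior and let $\xi_j$ minimize $\|\nabla^jg(\theta_j)\|^2_{S_n(\xi)}$. Run $jm$ experiments drawn independently from $\xi_j$.
3. *Estimate, then optimize.* Draw $\theta_0$ from the final posterior and output $\hat x=g(\theta_0)$.

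This uses at most $n/2$ experiments. Controlling derivative $j+1$ makes derivative $j$ nearly constant under the posterior. A single draw then suffices to design the next batch.

**Theorem 3.4.** *Let Assumptions 3.1–3.3 hold and let $n\ge(k+1)(k+2)$. There are $c=c(k)>0$ and $C=C(k,\kappa,\sigma)$ such that the output of Procedure 1 satisfies*
$$\rho\,(c\,\Phi_n-\varepsilon_n)\ \le\ R_n^*\ \le\ \mathbb E\operatorname{reg}(\hat x,\theta)\ \le\ C\beta\,(\Phi_n+\varepsilon_n).$$
*The lower bound holds for every $n\ge1$. If $g$ is a polynomial of degree at most $k$, then $\varepsilon_n=0$ and the pilot can be omitted.*

Because the constants do not involve $d$, the result extends to the following *Gaussian process model*. The parameter lies in a separable Hilbert space and has a Gaussian prior with trace-class covariance $\Sigma$. Observations are $y\sim N(A_a\theta,I)$, where $A_a$ is a bounded linear map into a Euclidean space and $a\mapsto A_a\Sigma^{1/2}$ is norm-continuous. Derivatives are Fréchet derivatives, $\sigma=\max_a\|A_a\Sigma^{1/2}\|_{\rm op}^2$, and
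$$S_n(\xi)=\Sigma^{1/2}\Big(I+n\int\Sigma^{1/2}A_a^*A_a\Sigma^{1/2}\,d\xi(a)\Big)^{-1}\Sigma^{1/2}.$$

**Corollary 3.5.** *Under Assumptions 3.1 and 3.2, Theorem 3.4 holds in the Gaussian process model with $\kappa=1$. Suppose also that $g$ is not almost surely constant, and that $\min_\xi\operatorname{Tr}S_n(\xi)=O(n^{-\gamma})$ with $(k+1)\gamma>1$. Then $\varepsilon_n=o(\Phi_n)$, and hence $R_n^*\asymp\Phi_n$ as $n\to\infty$.*

Thus, however slow the polynomial rate at which $\theta$ can be learned, the formula gives the optimal rate of every sufficiently smooth problem with quadratic growth.

## 4 Regret Bounds for sub-Gaussian and Logistic Experiments

We first remove the prior. Let $\theta\in\mathbb R^d$ and $y=A_a\theta+w$. The noise $w$ is drawn afresh in each experiment, is centered, and satisfies $\mathbb Ee^{u^\top w}\le e^{\|u\|^2/2}$ for all $u$. Let $J_a=A_a^\top A_a$ be continuous in $a$, and suppose that some $J(\xi)$ is nonsingular. Let $\xi_A$ minimize $\operatorname{Tr}J(\xi)^{-1}$, with minimum value $\tau$. Define

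$$\nu_j(\theta)=\inf_{\xi:\,J(\xi)\succ0}\|\nabla^jg(\theta)\|^2_{J(\xi)^{-1}},\qquad \Phi_n^\circ(\theta)=\sum_{j=1}^k\frac{\nu_j(\theta)}{n^j}.$$

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold with $\|\nabla^{k+1}g\|_{\rm op}\le L$ everywhere, and put $\varepsilon_n^\circ=L^2(\tau/n)^{k+1}$. There are $c,C>0$, depending only on $k$, such that the following hold.*

*(a) If $n\ge Cd$, a single policy satisfies, for every $\theta$,*
$$\mathbb E_\theta\operatorname{reg}(\hat x,\theta)\le C\beta\,(\Phi_n^\circ(\theta)+\varepsilon_n^\circ).$$

*(b) Let the noise be standard Gaussian. For every $n$, every policy and every $\theta^*$, there is $t\in\{1,\dots,k\}$ such that the regret averaged over $\theta\sim N(\theta^*,t^2(nJ(\xi_A))^{-1})$ is at least*
$$\rho\,(c\,\Phi_n^\circ(\theta^*)-C\varepsilon_n^\circ).$$

Part (b) is a finite-sample local lower bound, since $\mathbb E\|\theta-\theta^*\|^2\le k^2\tau/n$. The policy in (a) corrects the bias of the plug-in decision, so it is not plain estimate-then-optimize.

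Next we allow the information to depend on $\theta$. Take a Gaussian prior on $\mathbb R^d$ with precision $\Lambda$, and binary outcomes with $\mathbb P(y=1\mid\theta)=1/(1+e^{\psi_a^\top\theta})$. Suppose that $\psi_a$ is continuous in $a$ and that $\psi_a\psi_a^\top\preceq\sigma\Lambda$. Define $\Phi_n$ and $\varepsilon_n$ as before, but with the Fisher information $I_a(\theta)$ replacing $J_a$ inside the expectations. Put
$$\Gamma=\max_{0\le j\le k+1}\big(\mathbb E\|\nabla^jg(\theta)\|_{\Lambda^{-1}}^4\big)^{1/2}.$$

**Theorem 4.2.** *In this logistic model, let Assumptions 3.1 and 3.2 hold and let $n\ge(k+1)(k+2)$. Suppose that some policy with at most $n/2$ experiments returns an estimate $\bar\theta$ with*
$$\mathbb P\big(\sup\nolimits_a|\psi_a^\top(\bar\theta-\theta)|>1\big)\le\delta.$$
*Then, with $c,C>0$ depending only on $k$ and $\sigma$,*
$$\rho\,\big(c\,\Phi_n-\varepsilon_n-Cn\Gamma\sqrt\delta\big)\ \le\ R_n^*\ \le\ C\beta\,\big(\Phi_n+\varepsilon_n+\Gamma\sqrt\delta\big).$$

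The preliminary estimate only has to locate the log-odds to within a constant.

## 5 Application to Experimental Design

We return to the setting of Section 3 and ask when first derivatives suffice. Assume that $f$ is $C^2$, and let $D(\theta)$ be $\partial^2f/\partial x\,\partial\theta$ evaluated at $(g(\theta),\theta)$.

**Procedure 2.** Run the pilot of Procedure 1, and let $\Lambda'$ be $\Lambda$ plus the sum of $J_a$ over the pilot experiments. Solve
$$\min_\xi\ \mathbb E\Big[\operatorname{Tr}\big(D(\theta)(\Lambda'+nJ(\xi))^{-1}D(\theta)^\top\big)\,\Big|\,\text{pilot}\Big].$$
Run $m$ experiments drawn independently from the minimizer. Then optimize at a posterior draw.

The second stage is Tan and Frazier's Bayesian design, with the pilot posterior as its prior and $\Lambda'$ included in the covariance.

Say that $\mathcal A$ has *size at most $N$* if it has a subset $\mathcal A_0$ of at most $N$ elements such that every $a\in\mathcal A$ satisfies
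$$J_a\preceq2J_{a'}+\Lambda/n\quad\text{for some }a'\in\mathcal A_0.$$
A set of $N$ experiments has size at most $N$. In a Gaussian linear model, the condition holds whenever $\|(A_a-A_{a'})\Lambda^{-1/2}\|_{\rm op}^2\le1/(2n)$. So a Hölder-continuous family indexed by a cube of fixed dimension has size polynomial in $n$. In the Gaussian process model we read these definitions in coordinates where $\Lambda=I$.

**Theorem 5.1.** *Assume the hypotheses of Theorem 3.4, or their Gaussian process version. Let $f$ be $C^2$ and let $\mathcal A$ have size at most $N$. Then Procedure 2 satisfies*
$$\mathbb E\operatorname{reg}(\hat x,\theta)\ \le\ C(\log eN)^{k-1}\big(\phi_1(n)+\varepsilon_n\big)\ \le\ C'(\log eN)^{k-1}\big(R_n^*+\varepsilon_n\big),$$
*where $C,C'$ depend only on $k,\kappa,\sigma,\rho,\beta$. If $g$ is a polynomial of degree at most $k$, the pilot can be omitted.*

Under the conditions of Corollary 3.5, with a Hölder family of experiments, two batches therefore come within a factor $O((\log n)^{k-1})$ of the best sequential policy. For polynomial $g$, the theorem bounds the advantage of sequential over one-batch designs. The exponent in that bound cannot be improved.

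**Proposition 5.2.** *For every $k\ge2$ and integer $\ell\ge1$, there is a Gaussian linear problem with $\sigma=1$, $\operatorname{reg}=(x-g(\theta))^2$, $g$ of degree $k$, and $N=5^{(k-1)\ell}$ experiments, with the following property. For $n\ge\max\{\ell^{k-1},(k+1)(k+2)\}$, every policy that fixes its experiments in advance has regret at least $c(k)(\log N)^{k-1}R_n^*$.*

## 6 Examples

In each example, $f(x,\theta)=(x-g(\theta))^2$ and the noise is standard Gaussian.

### 6.1 Dropping Parameters

Suppose that each experiment samples one coordinate of $\theta$, as in Section 6.1 of Tan and Frazier. Then
$$\nu_1(\theta)=\Big(\sum_i|\partial_ig|\Big)^2,\qquad \nu_2(\theta)=\inf_\xi\sum_{i,l}\frac{(\partial_i\partial_lg)^2}{\xi_i\xi_l}.$$
The first quantity is the value of their allocation rule.

For $g(\theta)=\theta_1+\sum_{i\ge2}\theta_i^2$ at $\theta^*=0$, that rule drops all coordinates but one and predicts regret $1/n$. Theorem 4.1, with $k=2$ and $L=0$, gives $\Phi_n^\circ(0)=1/n+4(d-1)^3/n^2$. Parameters with zero sensitivity therefore dominate the local regret for $d\ll n\ll d^3$.

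### 6.2 A Rate Set by the Second Derivative

Let the coordinates $\theta_i\sim N(0,i^{-2\alpha})$, $i\ge1$, be independent, with $\alpha>1/2$. Let $g(\theta)=\|\theta\|^2$, and allow a measurement of $\langle a,\theta\rangle$ for any $\|a\|\le1$. This set of experiments is compact in the weak topology. Measuring along $\theta$ gives $\phi_1(n)=O(1/n)$, and $\phi_1(n)\ge c/n$ by Appendix A.3. Also, $\phi_2(n)=4\min_\xi\operatorname{Tr}S_n(\xi)^2$.

Put $\ell=\lceil n^{1/(2\alpha+1)}\rceil$. Sampling the first $\ell$ coordinates equally gives $\operatorname{Tr}S^2=O(\ell^{1-4\alpha})$. Conversely, any information matrix $M$ has trace at most $n$. So at least half the indices $i\in(\ell,2\ell]$ have $M_{ii}\le2n/\ell$, and for these $S_{ii}\ge(i^{2\alpha}+M_{ii})^{-1}\ge c\ell^{-2\alpha}$. Hence
$$R_n^*\asymp n^{-1}+n^{-(4\alpha-1)/(2\alpha+1)}.$$
For $\alpha<1$, the locally optimal first-order criterion predicts the wrong rate.

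The same calculation explains why we use a posterior draw. Optimizing at the posterior mean has conditional bias of size $\operatorname{Tr}S\ge c\ell^{1-2\alpha}$. Under every sequential design, its regret is thus at least $cn^{-(4\alpha-2)/(2\alpha+1)}$. This rate is suboptimal for $\alpha<3/2$.

### 6.3 An Unknown Operating Point

Let $\theta=(s,u)$ and $g(\theta)=u(s)$, where
$$u(t)=\sum_{i\ge1}i^{-\alpha}(\zeta_i\cos it+\zeta_i'\sin it),\qquad \alpha>3,$$
and $s,\zeta_i,\zeta_i'$ are independent standard normals. Regard $u$ as an element of the periodic Sobolev space $H^r$ with $5/2<r<\alpha-1/2$, so that $g$ is $C^2$. Experiment $t$ measures both $s$ and $u(t)$.

Take $k=1$. Measuring at $t=s$ gives $\phi_1(n)=O(1/n)$. Every nonzero block of $\nabla^2g$ contains a derivative in $s$, so $\varepsilon_n=O(1/n)$. Procedure 2 therefore has regret $O(1/n)$.

Now fix the experiments in advance and reveal $s$ afterwards. The density of $s$ modulo $2\pi$ is bounded below. The regret is therefore at least a constant times the integrated posterior variance of $u$, and so at least
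$$c\sum_i(i^{2\alpha}+n)^{-1}\asymp n^{-1+1/(2\alpha)}.$$
For non-polynomial $g$, the pilot can change the rate.

## 7 Conclusion

For smooth problems with quadratic growth and controlled curvature, static design criteria determine the optimal sequential regret up to constants and an explicit remainder. A few convex programs followed by estimate-then-optimize attain this value. When the candidate experiments are not too numerous, a pilot and the first-order design attain it up to logarithms.

The results have three limitations. Our constants grow like $k^{O(k)}$ and depend on the conditioning of the problem. Our assumptions are global, whereas Tan and Frazier require only local strong convexity, so their numerical examples are not covered as stated. Active constraints and discrete decisions make $g$ nonsmooth, and we do not know a comparable formula for them.

## References

- S. Aida and D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.*, 1994.
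- D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- G. Blanc, J. Lange and L.-Y. Tan. Query strategies for priced information, revisited. arXiv:2010.11381, 2020.
- H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- H. Buhrman and R. de Wolf. Complexity measures and decision tree complexity: a survey. *Theoret. Comput. Sci.*, 2002.
- K. Chaudhuri, S. Kakade, P. Netrapalli and S. Sanghavi. Convergence rates of active learning for maximum likelihood estimation. *NeurIPS*, 2015.
- H. Chernoff. Locally optimal designs for estimating parameters. *Ann. Math. Statist.*, 1953.
- M. de Carli Silva, N. Harvey and C. Sato. Sparse sums of positive semidefinite matrices. *ACM Trans. Algorithms*, 2016.
- G. Elfving. Optimum allocation in linear regression theory. *Ann. Math. Statist.*, 1952.
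- A. Eskenazis and P. Ivanisvili. Dimension independent Bernstein–Markov inequalities in Gauss space. arXiv:1808.01273, 2018.
- A. Foster, D. Ivanova, I. Malik and T. Rainforth. Deep adaptive design. arXiv:2103.02438, 2021.
- K. Fujii and S. Sakaue. Beyond adaptive submodularity. arXiv:1904.10748, 2019.
- R. Gill and B. Levit. Applications of the van Trees inequality. *Bernoulli*, 1995.
- D. Golovin and A. Krause. Adaptive submodularity. *J. Artif. Intell. Res.*, 2011.
- V. Gupta, T. Chung, B. Hassibi and R. Murray. On a stochastic sensor selection algorithm with applications in sensor scheduling and sensor coverage. *Automatica*, 2006.
- S. Higbee. Experimental design for policy choice. arXiv:2609.10971, 2026.
- V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129, 2023.
- E. Kosov. Dimension-free Markov–Bernstein inequalities for product measures. arXiv:2606.13575, 2026.
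- F. Pukelsheim. *Optimal Design of Experiments*. SIAM, 2006.
- D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Math. Oper. Res.*, 2014.
- K. Shen and P. Chen. Sequential Bayesian optimal experimental design in infinite dimensions via policy gradient reinforcement learning. arXiv:2601.05868, 2026.
- S. Tan and P. Frazier. Regret bounds and experimental design for estimate-then-optimize. arXiv:2210.15576, 2022.
- A. Wagenmaker, M. Simchowitz and K. Jamieson. Task-optimal exploration in linear dynamical systems. arXiv:2102.05214, 2021.

## Appendix A: Proofs

### A.1 Preliminaries

If $T_l$ are the output components of a $j$-linear map $T$, then $\|T\|_S^2=\sum_l\langle T_l,S^{\otimes j}T_l\rangle$. This quantity is increasing in $S$ and homogeneous of degree $j$. Expanding in an eigenbasis of $S$ gives
$$\|T\|_S^2\le\|T\|_{\rm op}^2(\operatorname{Tr}S)^j.\tag{1}$$

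To see that $\|T\|^2_{S_n(\xi)}$ is convex in $\xi$, take a segment of designs $\xi_t$ and write $\Lambda+nJ(\xi_t)=B^\top\operatorname{diag}(1+t\gamma_i)B$. The criterion is a nonnegative combination of products of the log-convex functions $(1+t\gamma_i)^{-1}$, so it is convex. It is also continuous on the compact set of designs. Hence minimizers exist and can be chosen measurably.

Given the history of any policy, including its randomization, the posterior is proportional to $\pi(\theta)\prod_tp_{a_t}(y_t\mid\theta)$. Write it as $e^{-V}$. By Assumption 3.3,
$$\kappa^{-1}\Big(\Lambda+\sum_tJ_{a_t}\Big)\preceq\nabla^2V\preceq\Lambda+\sum_tJ_{a_t}.\tag{2}$$

In the next two lemmas, $\mu\propto e^{-V}$ with $V$ strongly convex and $C^2$. The function $h$ is vector-valued, it and its relevant derivatives grow at most polynomially, and $\operatorname{Var}h=\mathbb E\|h-\mathbb Eh\|^2$.

**Lemma A.1 (known).** *If $\nabla^2V\succeq S^{-1}/\kappa$ and $h$ is $C^1$, then*
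$$\operatorname{Var}_\mu h\le\kappa\,\mathbb E_\mu\|\nabla h\|_S^2,\tag{3}$$
*and the same holds for $\mu$ conditioned on a convex set. Moreover, for $s\ge2$,*
$$(\mathbb E_\mu\|h\|^s)^{2/s}\le\mathbb E_\mu\|h\|^2+\kappa s\,(\mathbb E_\mu\|\nabla h\|_S^s)^{2/s}.\tag{4}$$

Inequality (3) is that of Brascamp and Lieb (1976), summed over components. Inequality (4) is the moment bound of Aida and Stroock (1994), applied to $\|h\|$. Its hypothesis is a logarithmic Sobolev inequality, which holds by the Bakry–Émery criterion (Bakry et al., 2014).

**Lemma A.2.** *Suppose that $\nabla^2V\preceq(1+B\mathbf 1_E)S^{-1}$ for a Borel set $E$ and a number $B\ge0$. For $h\in C^{k+1}$, put*
$$a_0=\operatorname{Var}_\mu h,\qquad a_j=\mathbb E_\mu\|\nabla^jh\|_S^2\ \ (j\ge1),\qquad b=B\sum_{j=1}^k\mathbb E_\mu\big[\|\nabla^jh\|_S^2\mathbf 1_E\big].$$
*Then $a_j\le(2k+1)^j(a_0+b)+a_{k+1}$ for $1\le j\le k$.*

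*Proof.* Change variables so that $S=I$. For scalar $u$, let $\mathcal Lu=\Delta u-\nabla V\cdot\nabla u$. Integration by parts gives the standard identities
$$\mathbb E\|\nabla u\|^2=-\mathbb E[(u-\mathbb Eu)\mathcal Lu],\qquad \mathbb E(\mathcal Lu)^2=\mathbb E\|\nabla^2u\|^2+\mathbb E[\nabla u^\top\nabla^2V\nabla u].$$
They extend from smooth compactly supported functions by cutoff and mollification, since $\nabla V$ grows at most linearly and $\mu$ has Gaussian tails. Apply them to each component of $\nabla^{j-1}h$, sum, and use Cauchy–Schwarz. This gives
$$a_j^2\le a_{j-1}(a_{j+1}+a_j+b),\qquad 1\le j\le k.$$

Put $\alpha_j=\max(a_j,b)$. Then $\alpha_j^2\le\alpha_{j-1}(\alpha_{j+1}+2\alpha_j)$. Consequently, for $t>0$ and $1\le l\le k$,
$$\alpha_l>t\alpha_{l-1}\quad\Longrightarrow\quad\alpha_{l+1}>(t-2)\alpha_l.$$
If $\alpha_j\le(2k+1)^j\alpha_0$, we are done. Otherwise $\alpha_i>(2k+1)\alpha_{i-1}$ for some $1\le i\le j$. Applying the implication at most $k$ times gives $\alpha_i<\alpha_{i+1}<\dots<\alpha_{k+1}$. In particular $\alpha_{k+1}>b$, so $a_j\le\alpha_{k+1}=a_{k+1}$. ∎

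Outside the logistic proof we use $B=0$. The next lemma rounds a design by sampling from it. Similar recursions appear in random sensor selection (Gupta et al., 2006).

**Lemma A.3.** *Suppose that $J_a\preceq\sigma\Lambda$ for all $a$. Draw $a_1,\dots,a_{jm}$ independently from $\xi$, and let $\hat S=(\Lambda+\sum_tJ_{a_t})^{-1}$. If $\lambda\ge1$ and $\lambda m\ge(1+\sigma)n$, then every fixed $j$-linear $T$ satisfies*
$$\mathbb E\|T\|_{\hat S}^2\le\lambda^j\|T\|^2_{S_n(\xi)}.$$

*Proof.* Let $U_t=(\Lambda+\sum_{s\le t}J_{a_s})^{-1}$, $\bar U_t=\mathbb EU_t$ and $G=J(\xi)/(1+\sigma)$. For $0\preceq X\preceq\sigma I$ we have $(I+X)^{-1}\preceq I-X/(1+\sigma)$. Taking $X=U_t^{1/2}J_{a_{t+1}}U_t^{1/2}$ gives
$$\bar U_{t+1}\preceq\bar U_t-\mathbb E[U_tGU_t]\preceq\bar U_t-\bar U_tG\bar U_t\preceq(\bar U_t^{-1}+G)^{-1}.$$
The second step uses $\mathbb E[(U_t-\bar U_t)G(U_t-\bar U_t)]\succeq0$. The third uses $I-X\preceq(I+X)^{-1}$ for $X\succeq0$. By induction,
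$$\bar U_m\preceq(\Lambda+mG)^{-1}\preceq\lambda S_n(\xi).$$

Now split the draws into $j$ groups of size $m$. These give independent copies $U^{(1)},\dots,U^{(j)}$ of $U_m$, each of which dominates $\hat S$. Hence
$$\mathbb E\hat S^{\otimes j}\preceq\mathbb E[U^{(1)}\otimes\dots\otimes U^{(j)}]=\bar U_m^{\otimes j}\preceq\lambda^jS_n(\xi)^{\otimes j}.\qquad∎$$

For Procedures 1 and 2 we may take $\lambda=2(k+1)(k+2)(1+\sigma)$.

### A.2 Proof of Theorem 3.4

*Lower bound.* Fix a policy, and let $\hat\xi$ be the empirical distribution of its $n$ experiments. Put
$$S=\big(\Lambda+nJ(\hat\xi)+nJ(\xi_{k+1})\big)^{-1}.$$
By (2), Lemma A.2 applies to the final posterior with this $S$ and $B=0$. Averaging over histories gives
$$\mathbb E\|\nabla^jg(\theta)\|_S^2\le(2k+1)^j\,\mathbb E\operatorname{Var}(g\mid\text{history})+\mathbb E\|\nabla^{k+1}g(\theta)\|_S^2.\tag{5}$$

Since $S\succeq\frac12S_n\big((\hat\xi+\xi_{k+1})/2\big)$, the left side is at least $2^{-j}\phi_j(n)$. Since $S\preceq S_n(\xi_{k+1})$, the last term is at most $\varepsilon_n$. By Assumption 3.1, the policy's regret $R$ is at least $\frac\rho2\mathbb E\operatorname{Var}(g\mid\text{history})$. Therefore
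$$R\ge\tfrac\rho2\big((4k+2)^{-k}\phi_j(n)-\varepsilon_n\big),\qquad 1\le j\le k.$$
Averaging over $j$ proves the bound with $c=1/(2k(4k+2)^k)$.

*Upper bound.* Index the batches by $j=k+1,k,\dots,1$. Let $S_j=(\Lambda+\sum_tJ_{a_t})^{-1}$, where the sum covers all experiments up to and including batch $j$. Thus $S_j\preceq S_{j+1}$. Put
$$u_j=\big(\mathbb E\|\nabla^jg(\theta)\|^2_{S_j}\big)^{1/2}.$$
The pilot experiments are chosen independently of $\theta$. Lemma A.3 therefore gives
$$u_{k+1}^2\le\lambda^{k+1}\varepsilon_n.\tag{6}$$

For $j\le k$, the triangle inequality gives
$$\|\nabla^jg(\theta)\|_{S_j}\le\|\nabla^jg(\theta_j)\|_{S_j}+\|\nabla^jg(\theta)-\nabla^jg(\theta_j)\|_{S_{j+1}}.$$
For the first term, condition on $\theta_j$ and the earlier history, and apply Lemma A.3. The marginal law of $\theta_j$ is the prior, so
$$\mathbb E\|\nabla^jg(\theta_j)\|_{S_j}^2\le\lambda^j\,\mathbb E\min_\xi\|\nabla^jg(\theta_j)\|^2_{S_n(\xi)}=\lambda^j\phi_j(n).\tag{7}$$
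For the second term, condition on the history through batch $j+1$. Then $\theta$ and $\theta_j$ are independent posterior draws and $S_{j+1}$ is fixed. By (2) and (3),
$$\mathbb E\|\nabla^jg(\theta)-\nabla^jg(\theta_j)\|^2_{S_{j+1}}\le2\kappa u_{j+1}^2.\tag{8}$$
Together these give $u_j\le(\lambda^j\phi_j(n))^{1/2}+\sqrt{2\kappa}\,u_{j+1}$.

Inequality (8) also holds for $j=0$, so the regret is at most $\beta\kappa u_1^2$. Iterating the recursion and using Cauchy–Schwarz yields
$$\mathbb E\operatorname{reg}(\hat x,\theta)\le\beta(k+1)(2\kappa\lambda)^{k+1}(\Phi_n+\varepsilon_n).$$
If $g$ has degree at most $k$, then $u_{k+1}=0$ even without a pilot. ∎

### A.3 Proof of Corollary 3.5

Expand $\theta$ in the eigenbasis of $\Sigma$, with independent standard normal coefficients $\zeta_i$. In these coordinates $\Lambda=I$ and $J_a=\Sigma^{1/2}A_a^*A_a\Sigma^{1/2}$. Every posterior is Gaussian with covariance $(I+\sum_tJ_{a_t})^{-1}$. By (1), the derivatives of $g$ in $\zeta$ are Hilbert–Schmidt, with norms bounded by a polynomial in $\|\theta\|$.

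To extend (3), (4) and Lemma A.2 with $B=0$, set all but the first $r$ coefficients to zero in the function concerned. Apply the inequality to the posterior marginal of those $r$ coefficients, using the corresponding block of $S$. The required ordering between $S$ and the posterior covariance passes to these blocks. Then let $r\to\infty$ by dominated convergence. Lemma A.3 and the remaining steps of Appendices A.2 and A.6 apply unchanged to bounded operators.

In the original coordinates, (1) gives
$$\varepsilon_n\le\mathbb E\|\nabla^{k+1}g\|_{\rm op}^2\,\big(\min_\xi\operatorname{Tr}S_n(\xi)\big)^{k+1}=o(1/n).$$
On the other hand, $S_n(\xi)\succeq\Sigma/(1+n\sigma)$. So by (3),
$$\Phi_n\ge\phi_1(n)\ge\frac{\mathbb E\|\nabla g\|_\Sigma^2}{1+n\sigma}\ge\frac{\operatorname{Var}g}{1+n\sigma}.\qquad∎$$

### A.4 Proof of Theorem 4.1

*Part (a).* We use the following theorem of de Carli Silva et al. (2016). If $B$ is a finite sum of positive semidefinite $r\times r$ matrices, then some nonnegative combination of $O(r)$ of them lies between $B$ and $\frac32B$.

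By Carathéodory's theorem, any $J(\xi)$ is realized by a finitely supported design. Apply the quoted result to the matrices $\xi(a)(J_a\oplus1)$, multiply the new design weights by an integer $m\ge d$, and round up. This gives a list of at most $C_0m$ experiments with total information at least $mJ(\xi)$, where $C_0$ is universal. In this proof take $m=\lfloor n/(C_0(k+1)^3)\rfloor$, which is at least $d$ when $n\ge Cd$.

We also need unbiased estimates of polynomials. A polynomial $h$ of degree at most $k$ has a unique symmetric multi-affine extension $B_h$ in $k$ arguments with $B_h(z,\dots,z)=h(z)$. By uniqueness, for any base point $\theta$,
$$B_h(\theta+e_1,\dots,\theta+e_k)=\sum_{I\subseteq[k]}\frac{(k-|I|)!}{k!}\,\nabla^{|I|}h(\theta)[e_i:i\in I].$$
If the $e_i$ are independent and centered, with covariances at most $S$, then distinct terms are orthogonal in $L^2$. Therefore
$$\mathbb E\|B_h(\theta+e_1,\dots,\theta+e_k)-h(\theta)\|^2\le\sum_{i\ge1}\|\nabla^ih(\theta)\|_S^2.\tag{9}$$

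The policy first runs the list for $\xi_A$ and computes the least-squares estimate $\bar\theta$. The coordinates of $\bar\theta-\theta$ are sub-Gaussian, with variance proxies summing to at most $\tau/m$. Minkowski's inequality gives $\mathbb E\|\bar\theta-\theta\|^{2i}\le C(\tau/m)^i$ for $i\le k+1$.

Let $q$ be the degree-$k$ Taylor polynomial of $g$ at $\bar\theta$, and put $S_{k+1}=(mJ(\xi_A))^{-1}$. Taylor's theorem and (1) give
$$\mathbb E\|\nabla^j(g-q)(\theta)\|^2_{S_{k+1}}\le C\varepsilon_n^\circ,\qquad 0\le j\le k.\tag{10}$$

Set $T_k=\nabla^kq$, which does not depend on the point of evaluation. For $j=k,\dots,1$, do the following.

1. Let $\xi_j$ minimize $\|T_j\|_S$ over $S=(S_{j+1}^{-1}+mJ(\xi))^{-1}$, and call the resulting matrix $S_j$.
2. Run the combined lists for $\xi_A,\xi_k,\dots,\xi_j$ afresh, $k$ times. Least squares gives $k$ conditionally independent unbiased estimates of $\theta$, each with covariance at most $S_j$.
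3. Let $T_{j-1}$ be $B_{\nabla^{j-1}q}$ evaluated at these estimates.

Output $\hat x=T_0$. The total number of experiments is at most $C_0(k+1)^3m\le n$.

Put $v_j=\mathbb E\|\nabla^jq(\theta)\|^2_{S_j}$ and $\eta_j=\|T_j-\nabla^jq(\theta)\|_{S_{j+1}}$. We have $S_{j+1}\preceq S_i$ for $i>j$, so (9) gives
$$\mathbb E\eta_j^2\le\sum_{i=j+1}^kv_i,\qquad 0\le j\le k.$$
Every candidate $S$ in step 1 satisfies $S\preceq S_{j+1}$. The choice of $S_j$ therefore implies
$$\|\nabla^jq(\theta)\|_{S_j}\le\|\nabla^jq(\theta)\|_S+2\eta_j\le\|\nabla^jg(\theta)\|_S+\|\nabla^j(g-q)(\theta)\|_{S_{j+1}}+2\eta_j.$$
When $J(\xi)\succ0$, the candidate also satisfies $S\preceq(mJ(\xi))^{-1}$. Taking the infimum over such $\xi$ and using (10) gives
$$v_j\le C\Big(\frac{\nu_j(\theta)}{n^j}+\varepsilon_n^\circ+\sum_{i=j+1}^kv_i\Big).$$
By downward induction, $\sum_jv_j\le C(\Phi_n^\circ(\theta)+\varepsilon_n^\circ)$. Finally, $\|\hat x-g(\theta)\|\le\eta_0+\|(g-q)(\theta)\|$. Assumption 3.1 and (10) complete the proof of (a).

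*Part (b).* Now let $q$ be the degree-$k$ Taylor polynomial of $g$ at $\theta^*$. Let $Z\sim N(0,(nJ(\xi_A))^{-1})$, and for $j$-linear $T$ write $Q_j(T)=\inf_{J(\xi)\succ0}\|T\|^2_{J(\xi)^{-1}}$.

For $t\in\{1,\dots,k\}$, the prior $\theta=\theta^*+tZ$ has precision at most $nJ(\xi_A)$. Hence $S_n(\xi)\succeq\big(2nJ((\xi+\xi_A)/2)\big)^{-1}$. Apply the lower bound of Theorem 3.4, whose constant does not involve $\sigma$, to the estimation of $q$ in squared error. Writing $\mathbb E_t$ for expectation under this prior,
$$\mathbb E_t\|\hat x-q(\theta)\|^2\ge c\sum_{j=1}^kn^{-j}\,\mathbb EQ_j\big(\nabla^jq(\theta^*+tZ)\big).\tag{11}$$

The map $t\mapsto\nabla^jq(\theta^*+tZ)$ is a polynomial of degree at most $k-1$. Its $k$th finite difference vanishes, so
$$\nabla^jg(\theta^*)=\sum_{t=1}^k(-1)^{t-1}\binom kt\nabla^jq(\theta^*+tZ).$$
Averaging $k$ designs shows that $Q_j(\sum_{t=1}^kT_t)\le k^{j+1}\sum_tQ_j(T_t)$. Thus
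$$\nu_j(\theta^*)\le C\sum_{t=1}^k\mathbb EQ_j\big(\nabla^jq(\theta^*+tZ)\big).$$
It follows that the right side of (11) is at least $c\,\Phi_n^\circ(\theta^*)$ for some $t$, with a smaller $c$. To finish, use
$$\|\hat x-g\|^2\ge\tfrac12\|\hat x-q\|^2-\|g-q\|^2,\qquad \mathbb E_t\|g-q\|^2\le C\varepsilon_n^\circ,$$
together with Assumption 3.1. ∎

### A.5 Proof of Theorem 4.2

The Hessian of the negative log-likelihood is $I_a(\theta)=w(\psi_a^\top\theta)\psi_a\psi_a^\top$, where $w(t)=e^t/(1+e^t)^2$. We have $w\le1/4$ and $|(\log w)'|\le1$. Define
$$K=\{z:\sup\nolimits_a|\psi_a^\top(z-\bar\theta)|\le1\},\qquad J_a=e\,I_a(\bar\theta).$$
The set $K$ is convex, $J_a\preceq\sigma\Lambda$, and
$$e^{-2}J_a\preceq I_a(z)\preceq J_a\qquad\text{for }z\in K.\tag{12}$$

Any later posterior draw $\theta'$ has the same joint law with $\bar\theta$ as $\theta$ has. In particular, $\mathbb P(\theta'\notin K)\le\delta$. By Cauchy–Schwarz, for any event $E$ and any random $S\preceq\Lambda^{-1}$,
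$$\mathbb E\big[\|\nabla^jg(\theta')\|_S^2\mathbf 1_E\big]\le\Gamma\sqrt{\mathbb P(E)},\qquad 0\le j\le k+1.\tag{13}$$
The same bound holds with $\theta$ in place of $\theta'$.

*Upper bound.* Compute $\bar\theta$. Then run Procedure 1 with these $J_a$, taking $\xi_{k+1}$ to attain the logistic $\varepsilon_n$. This uses at most $n$ experiments in total. By (12) and (13), inequalities (6) and (7) hold with $\Gamma\sqrt\delta$ added to $\varepsilon_n$ and $\phi_j(n)$.

For (8), let $\mu$ be the posterior after batch $j+1$ and put $h=\nabla^jg$. Conditionally on the history, the event that both $\theta$ and $\theta_j$ lie in $K$ contributes
$$2\mu(K)^2\operatorname{Var}_{\mu(\cdot\mid K)}h\le2e^2\,\mathbb E_\mu\|\nabla^{j+1}g\|^2_{S_{j+1}},$$
by (3) and (12). By (13), the complementary event contributes at most $4\Gamma\sqrt{2\delta}$ in total. The recursion of Appendix A.2 now gives the upper bound.

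*Lower bound.* Given any policy, also run the policy that produces $\bar\theta$, and condition on both histories. This can only reduce the expected posterior variance. Put
$$S=\Big(\Lambda+\sum_tJ_{a_t}+nJ(\xi_{k+1})\Big)^{-1},$$
where the sum covers both histories and has at most $3n/2$ terms.

The posterior satisfies $\nabla^2V\preceq(1+n\sigma\mathbf 1_{K^c})S^{-1}$. So Lemma A.2 applies, and $\mathbb Eb\le kn\sigma\Gamma\sqrt\delta$ by (13). By (12) and (13),
$$\mathbb E\|\nabla^jg\|_S^2\ge(3e^2)^{-j}\big(\phi_j(n)-\Gamma\sqrt\delta\big),\qquad \mathbb E\|\nabla^{k+1}g\|_S^2\le\varepsilon_n+\Gamma\sqrt\delta.$$
Inequality (5) holds with $(2k+1)^j\mathbb Eb$ added to its right side. The argument of Appendix A.2 now gives the lower bound. ∎

### A.6 Proof of Theorem 5.1

Condition on the pilot. Let $\mu$ be the posterior, and put $S'(\xi)=(\Lambda'+nJ(\xi))^{-1}$ and $S_0=(\Lambda')^{-1}$. Define
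$$F(h)=\min_\xi\mathbb E_\mu\|\nabla h\|^2_{S'(\xi)},\qquad F_0(h)=\mathbb E_\mu\min_\xi\|\nabla h\|^2_{S'(\xi)}.$$
We first compare these two quantities for polynomials.

*Step 1: a maximal inequality.* Let $h$ be a vector-valued polynomial of degree at most $k-1$. Iterate (4), and then apply Lemma A.2 with $a_{k+1}=0$. For $s\ge2$ this gives
$$(\mathbb E_\mu\|h\|^s)^{2/s}\le\sum_{i=0}^{k-1}(\kappa s)^i\,\mathbb E_\mu\|\nabla^ih\|_{S_0}^2\le Cs^{k-1}\,\mathbb E_\mu\|h\|^2.$$
For at most $N$ such polynomials $h_a$, take $s=2\log eN$. Then
$$\mathbb E_\mu\max_a\|h_a\|^2\le\Big(\sum_a\mathbb E_\mu\|h_a\|^s\Big)^{2/s}\le H\max_a\mathbb E_\mu\|h_a\|^2,\tag{14}$$
where $H=C(k,\kappa)(\log eN)^{k-1}\ge1$.

*Step 2: exchanging the minimum and the expectation.* Let $q$ be a polynomial of degree at most $k$. Let $\xi^*$ attain $F(q)$, and put $W(\theta)=\nabla q(\theta)S'(\xi^*)$. Then
$$F(q)=\mathbb E_\mu\operatorname{Tr}(\nabla q\,W^\top)=\mathbb E_\mu\operatorname{Tr}\big(W(\Lambda'+nJ(\xi^*))W^\top\big).$$
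As in the classical equivalence theorem, differentiate the objective from $\xi^*$ toward the point mass at $a$. Optimality gives
$$n\,\mathbb E_\mu\operatorname{Tr}(WJ_aW^\top)\le n\,\mathbb E_\mu\operatorname{Tr}(WJ(\xi^*)W^\top)\le F(q).$$

Define
$$Y=2\operatorname{Tr}(W\Lambda'W^\top)+2n\max_{a\in\mathcal A_0}\operatorname{Tr}(WJ_aW^\top).$$
Applying (14) to $h_a=WJ_a^{1/2}$ gives $\mathbb E_\mu Y\le4HF(q)$. By the definition of $\mathcal A_0$, every design satisfies $\operatorname{Tr}(WS'(\xi)^{-1}W^\top)\le Y$. So, by Cauchy–Schwarz, at every $\theta$,
$$\operatorname{Tr}(\nabla q\,W^\top)\le\sqrt Y\,\min_\xi\|\nabla q\|_{S'(\xi)}.$$
Taking expectations gives $F(q)^2\le4HF(q)F_0(q)$. Hence
$$F(q)\le4HF_0(q).\tag{15}$$

*Step 3: approximation.* Choose $q$ of degree at most $k$ with $\mathbb E_\mu\nabla^j(g-q)=0$ for $1\le j\le k$. These equations determine the homogeneous parts of $q$ successively, starting from degree $k$. Applying (3) $k$ times gives
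$$r:=\mathbb E_\mu\|\nabla(g-q)\|_{S_0}^2\le\kappa^k\,\mathbb E_\mu\|\nabla^{k+1}g\|_{S_0}^2.$$
Since $S'(\xi)\preceq S_0$, the triangle inequality and (15) give
$$F(g)\le2F(q)+2r\le16HF_0(g)+(16H+2)r.$$
Now average over the pilot. We have $\mathbb EF_0(g)\le\phi_1(n)$ because $S'(\xi)\preceq S_n(\xi)$. By (6), $\mathbb Er\le\kappa^k\lambda^{k+1}\varepsilon_n$. Thus
$$\mathbb EF(g)\le CH(\phi_1(n)+\varepsilon_n).$$

*Step 4: the regret.* Differentiating $\partial_xf(g(\theta),\theta)=0$ gives $D=-(\partial_x^2f)\nabla g$. By Assumption 3.1, $\rho I\preceq\partial_x^2f\preceq\beta I$ at the minimizer. So the design $\xi$ chosen by Procedure 2 satisfies
$$\mathbb E_\mu\|\nabla g\|^2_{S'(\xi)}\le(\beta/\rho)^2F(g).$$
Given the pilot, the second batch is chosen independently of $\theta$. Apply Lemma A.3 with $\Lambda'$ in place of $\Lambda$, and apply (3) to the final posterior draw. The regret is at most $\beta\kappa\lambda(\beta/\rho)^2\,\mathbb EF(g)$, which proves the first inequality. The second follows from the lower bound of Theorem 3.4. If $g$ has degree at most $k$, take $\mu$ to be the prior and $q=g$. ∎

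### A.7 Proof of Proposition 5.2

Put $r=k-1$. Let $\theta=(z_1,\dots,z_r,T)$ be standard Gaussian, with $z_i\in\mathbb R^\ell$ and $T\in(\mathbb R^\ell)^{\otimes r}$. Set
$$g(\theta)=\ell^{-r/2}\langle T,u\rangle,\qquad u=z_1\otimes\dots\otimes z_r.$$
Let $\mathcal N$ be a $\frac12$-net of the unit sphere with at most $5^\ell$ points. For each $v=v_1\otimes\dots\otimes v_r$ with all $v_i\in\mathcal N$, there is an experiment that measures every $z_i$ and also $\langle T,v\rangle$, with standard Gaussian noise. Then $\sigma=1$. Duplicating experiments if necessary makes their number exactly $N=5^{r\ell}$.

Suppose that the experiments are fixed in advance, and reveal the $z_i$ afterwards. The posterior covariance of $T$ is $(I+M)^{-1}$, where $\operatorname{Tr}M=n$ and $M$ is independent of $u$. Since $\mathbb Euu^\top=I$, the regret is at least
$$\ell^{-r}\,\mathbb E\operatorname{Tr}(I+M)^{-1}\ge\frac1{1+n/\ell^r}\ge\frac{\ell^r}{2n}.$$

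It remains to show that $R_n^*\le C(k)/n$. Decompose the derivatives of $g$ into blocks according to the variables $z_1,\dots,z_r,T$. Each nonzero block has expected squared Hilbert–Schmidt norm $1$. Under any design, a block containing a derivative in some $z_i$ therefore contributes at most $1/n$ to $\Phi_n$. The only other nonzero block is $\nabla_Tg=\ell^{-r/2}u$.

The convex hull of $\mathcal N$ contains the ball of radius $\frac12$. Hence $u=t\int v\,d\xi$ for some design $\xi$, with $t=2^r\prod_i\|z_i\|$. By Jensen's inequality, $uu^\top\preceq t^2\int vv^\top d\xi$, and so
$$u^\top\Big(I+n\int vv^\top d\xi\Big)^{-1}u\le\frac{t^2}n.$$
Since $\mathbb E[\ell^{-r}t^2]=4^r$, we obtain $\Phi_n\le C(k)/n$. Theorem 3.4 gives $R_n^*\le C(k)/n$. Substituting $\ell=\log N/(r\log5)$ completes the proof. ∎
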